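# NEAR-TIGHT STAGE–STEP TRADE-OFFS FOR RECEDING-HORIZON STATE OPTIMIZATION WITH GAUSSIAN FLOW PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Receding-Horizon State Optimization (RHSO) reconstructs a signal by optimizing the state of a generative flow at $N$ times, with $M$ steps at each. We determine how much the best choice of times and optimizer can achieve, for fixed $N$ and up to logarithmic factors. We assume Gaussian priors, exact flow maps, and optimizers that move along linear combinations of past residuals pulled back through the current Jacobian. This covers gradient descent, momentum and conjugate gradients, but not Adam. Our problems are masks for which the observed variances are at most one, the Bayes reconstruction operator is bounded, and the posterior and noise standard deviations are at most $\tau$. Over arbitrary masks, the optimal worst-case error is of order $\tau+M^{-(2N-1)}$. Over shift-invariant super-resolution problems, with at least logarithmically many steps, it is of order $\tau+\tau^{1-1/3^{N-1}}/M$. Error $O(\tau)$ therefore costs $\tau^{-1/(2N-1)}$ and $\tau^{-1/3^{N-1}}$ steps, respectively. Each lower bound holds on one prior for all schedules at once. Any schedule that does not move with $\tau$, including the uniform grid, needs order $\tau^{-1}$ steps, as optimizing only the source does.

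## 1 INTRODUCTION

In inpainting and super-resolution, a signal $x^\star\in\mathbb R^d$ must be estimated from

$$y=Ax^\star+\eta, \tag{1}$$

where $A$ keeps some coordinates and $\eta$ is noise. A generative flow can supply the missing coordinates. D-Flow optimizes the flow's source state until the generated sample fits $y$ (Ben-Hamu et al., 2024). RHSO repeats this optimization at several times along the trajectory (Anonymous, 2027), using a MeanFlow map to predict the endpoint (Geng et al., 2025).

The RHSO paper finds experimentally that most of its gain comes from this spreading of the optimization. Its explanation is a controllability Gramian. For Gaussian data whose covariance has condition number $\kappa$, the Gramian's condition number falls from $\kappa$ at the source to $\sqrt\kappa$ on a dense uniform grid. That analysis does not bound the reconstruction error or the number of steps, and it leaves the placement of the stages to experiment. We ask: *how small can the error be made with $N$ stages of $M$ steps?*

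We answer in the Gaussian model, where that paper's analysis is exact. Throughout, $N$ is fixed, the problem is stable in the sense of Definition 1, and the optimizer is a span method in the sense of Definition 2.

We make three contributions. **(i) Arbitrary masks.** The source stage reduces the worst-case error by a factor $M$, and each further stage by $M^2$, down to the statistical floor $\tau$. Gradient descent with explicit step sizes attains this rate, and no schedule or span method beats it by more than logarithms (Section 3.2). **(ii) Super-resolution.** Under shift invariance, each further stage takes the cube root of the number of steps needed to reach the floor. This too is optimal up to logarithms (Section 3.3). **(iii) Placement.** These gains require stages that approach the data endpoint as $\tau\to0$. A fixed grid improves the worst-case rate by at most constant and logarithmic factors (Section 4).

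## 2 Background

### 2.1 Gaussian flows and RHSO

For data $\mathcal N(0,\Sigma)$ and the linear interpolation path, the exact transport from time $t$ to time $1$ is the linear map

$$J_t=\Sigma^{1/2}\big(t^2\Sigma+(1-t)^2I\big)^{-1/2}$$

(Anonymous, 2027, Corollary 8). A *schedule* is a sequence $0=t_0<\dots<t_{N-1}<1$. We write

$$\sigma_k=\frac{1-t_k}{t_k},\qquad \lambda_k=\sigma_k^{-2},\qquad \bar\sigma_k=\min(1,\sigma_k),$$

so that $\lambda_0=0$ and $\bar\sigma_0=1$.

RHSO starts from an independent seed $x_0\sim\mathcal N(0,I)$. At stage $k$, from the state $s$ it has reached, it takes $M$ steps on

$$\frac1{2m}\|y-AJ_{t_k}x\|^2+\frac{\mu}{2d}\|x-s\|^2, \tag{2}$$

where $m$ is the number of observations. It then follows the flow to the next stage. The state reached at time $1$ is the reconstruction $\hat x$.

### 2.2 Earlier work

For $N=1$, RHSO is a semi-iterative method for a linear equation. The error rate $1/M$ and its optimality are classical (Hanke, 1991; Nemirovsky, 1992). Velikanov and Yarotsky (2022) give tight rates under power-law spectra. Egger and Neubauer (2005) accelerate such iterations with one fixed change of metric. Cascadic multigrid also makes a single pass from coarse to fine scales with polynomial smoothers (Bornemann and Deuflhard, 1996), and is the closest analogue of our first algorithm.

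For generative priors, Daras et al. (2021) optimize successive layers of a generator. Huang et al. (2026) interleave flow-map steps with gradient steps, and solve the continuous-time version for an isotropic Gaussian. Xun and Price (2026) prove query lower bounds for unconditional diffusion sampling. We know of no earlier bound on the trade-off between stages and steps with $N\ge2$, in either direction.

**Borrowed tools.** Our second algorithm uses Richardson extrapolation in a regularization parameter, as in Groetsch and King (1979). Its doubly exponential schedule resembles the grids of batched bandits (Perchet et al., 2016). Tridiagonal hard instances are standard (Nesterov, 2004), although our chain has one node per stage instead of one per step. The lower bounds rest on Markov's inequality for polynomials (Borwein and Erdélyi, 1995).

## 3 The value of a stage

### 3.1 Problems and methods

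Split $x=(x_o,x_h)$ into observed and hidden coordinates, and put

$$S=\Sigma_{oo},\qquad K=\Sigma_{ho}S^{-1},\qquad V=\Sigma_{hh}-KSK^\top .$$

Given $x_o$, the hidden part has mean $Kx_o$ and covariance $V$.

**Definition 1 (Stable problems).** Let $0<\tau\le\frac12$ and $\Lambda\ge1$. The class $\mathcal P(\tau,\Lambda)$ consists of all problems (1), in any dimension, with $x^\star\sim\mathcal N(0,\Sigma)$, $\Sigma\succ0$,

$$S\preceq I,\qquad \|K\|\le\Lambda,\qquad V\preceq\tau^2I,$$

and independent white Gaussian noise of standard deviation at most $\tau$. A problem is *shift-invariant* if, for some $q$, the mask keeps every $q$-th coordinate of a cyclic signal and $\Sigma$ commutes with the shift by $q$.

**Definition 2 (Span methods).** At stage $k$, a *span method* makes $M$ updates of the form

$$x\leftarrow s+J_{t_k}^\top A^\top a$$

and commits the last one. The vector $a$ lies in the span of the residuals $y-AJ_{t_j}x'$ at all states $x'$ visited so far, in this or an earlier stage $j$. The coefficients are arbitrary. The method is *fresh* if it uses only residuals from the current stage.

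At such a state, the gradient of (2) is $J_{t_k}^\top A^\top(-r/m+\mu a/d)$, where $r$ is the residual. Gradient descent, heavy ball, Nesterov's method and conjugate gradients are therefore fresh span methods, for every anchor weight $\mu$. In the lower bounds, the coefficients and the schedule may depend on everything, including $x^\star$.

We measure the error by $\varepsilon=d^{-1/2}\|\hat x-x^\star\|$ and write $L=\log(1/\tau)$. Positive constants $c,C$ depend only on $N$ and $\Lambda$, and may change from line to line.

### 3.2 Arbitrary masks

**Theorem 1 (Each later stage is worth $M^2$).** Fix $N\ge1$.

(a) For every $M\ge1$ there are a schedule and step sizes, depending only on $N,M,\tau$, such that RHSO with gradient descent and $\mu=0$ satisfies

$$(\mathbb E\,\varepsilon^2)^{1/2}\le C\big(\tau+M^{-(2N-1)}\big)$$

on every problem in $\mathcal P(\tau,\Lambda)$.

(b) There is a noiseless problem in $\mathcal P(\tau,1)$, with $\operatorname{cond}(\Sigma)\le16N\tau^{-2}$, on which the following holds with probability at least $0.99$. For every $M$, every $N$-stage schedule and every span method,

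$$\varepsilon\ge c\big(\tau+L^{-N/2}M^{-(2N-1)}\big).$$

The mechanism is as follows. A stage at noise level $\sigma$ can fit observed components whose prior standard deviation is above roughly $\sigma/M$, which favours late stages. However, the hidden coordinates follow the correction only up to a relative error $\tau^2/\sigma^2$, so large corrections must come early. An early stage has a different side effect: it leaks a fraction $M^{-2}$ of its correction into observed directions that it cannot fit. The lower bound shows that no combination of stages cancels both effects.

### 3.3 Super-resolution

Shift invariance removes the leak, because every stage then acts diagonally in the same Fourier basis.

**Theorem 2 (Each later stage takes a cube root).** Fix $N\ge1$.

(a) For $M\ge CL$ there is a span method that satisfies

$$(\mathbb E\,\varepsilon^2)^{1/2}\le C\Big(\tau+\frac{L\,\tau^{1-1/3^{N-1}}}{M}\Big)$$

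on every shift-invariant problem in $\mathcal P(\tau,\Lambda)$. Its schedule is $\sigma_k=\tau^{1-3^{-k}}$ for $k\ge1$. With a different schedule, a fresh method satisfies the same bound with $2^N-1$ in place of $3^{N-1}$.

(b) There is a noiseless shift-invariant problem in $\mathcal P(\tau,1)$, with $q=N+1$ and $\operatorname{cond}(\Sigma)\le16N\tau^{-2}$, on which the following holds with probability at least $0.99$. For every $M$, every $N$-stage schedule and every span method,

$$\varepsilon\ge c\Big(\tau+\frac{\tau^{1-1/3^{N-1}}}{M\sqrt L}\Big).$$

The optimal method overshoots on purpose and lets later stages take back part of each correction. This reduces the hidden error of stage $k$ from $\tau^2/\sigma_k^2$ to the product $\prod_{j\ge k}\tau^2/\sigma_j^2$. The lower bound shows that this product cannot be improved.

## 4 Does the placement of the stages matter?

**Corollary 3 (Fixed grids).** On the problem and event of Theorem 1(b) or Theorem 2(b), every span method satisfies

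$$\varepsilon\ge c\,\frac{1-t_{N-1}}{M\sqrt L}.$$

In particular, this applies to the grids $t_k=(k/N)^\beta$ of Anonymous (2027) with $N$ and $\beta$ fixed. They need $\tau^{-1}$ steps, up to logarithms, to reach error $O(\tau)$. The source stage alone achieves this, by Theorem 1(a) with $N=1$.

Table 1: **Steps needed for worst-case error $O(\tau)$.** An entry $\alpha$ means that $M=\tau^{-\alpha}$ is necessary and sufficient for span methods, up to logarithms.

| | $N=1$ | $N=2$ | $N=3$ | $N=4$ | any fixed $N$ |
|---|---|---|---|---|---|
| Fixed grid, either class | 1 | 1 | 1 | 1 | $1$ |
| Best schedule, arbitrary masks | 1 | 1/3 | 1/5 | 1/7 | $1/(2N-1)$ |
| Best schedule, shift-invariant | 1 | 1/3 | 1/9 | 1/27 | $3^{-(N-1)}$ |

**The Gramian does not set the limit.** Our hard problems have $\kappa\asymp\tau^{-2}$. If the Gramian's condition number $\sqrt\kappa$ governed the cost, an accelerated method on a dense grid would need about $\kappa^{1/4}$ steps. Two well-placed stages need only $\kappa^{1/6}$, and the exponent tends to zero with $N$.

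## 5 Conclusion

For stable Gaussian problems and span methods, we have determined the exponent of RHSO's cost for every fixed number of stages. It decreases like $1/N$ for arbitrary masks and geometrically for super-resolution.

**Limitations.** The lower bounds apply to any family of priors that contains our Gaussian examples, but the upper bounds are proved only for Gaussians. Definition 2 excludes coordinatewise optimizers such as Adam, which the RHSO experiments use. It also excludes solvers that revisit earlier times or insert the measurement directly into the state. We do not analyze the denoiser-based planner. Our constants depend on $N$, so the results do not predict the best stage count at a given image noise level.

**Outlook.** For fresh optimizers on shift-invariant problems, the optimal exponent lies between $3^{-(N-1)}$ and $1/(2^N-1)$. These agree for $N\le2$, and we leave larger $N$ open.

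## A THE ERROR FORMULA AND THE UPPER BOUNDS

### A.1 Setting

**Lemma 4 (Effect of one stage).** For $\lambda\ge0$, let

$$R_\lambda=I+K^\top(I+\lambda V)^{-1}K,\qquad H_\lambda=(S^{-1}+\lambda R_\lambda)^{-1}.$$

If $\lambda=t^2/(1-t)^2$, then

$$(1-t)^2J_tJ_t^\top A^\top=\begin{pmatrix}I\\(I+\lambda V)^{-1}K\end{pmatrix}H_\lambda .$$

*Proof.* We have $(1-t)^2J_tJ_t^\top=(\Sigma^{-1}+\lambda I)^{-1}$ and

$$\Sigma^{-1}=\begin{pmatrix}S^{-1}+K^\top V^{-1}K&-K^\top V^{-1}\\-V^{-1}K&V^{-1}\end{pmatrix}.$$

Direct multiplication shows that $\Sigma^{-1}+\lambda I$ sends $(\delta,(I+\lambda V)^{-1}K\delta)$ to $(H_\lambda^{-1}\delta,0)$. ∎

Write $H_k=H_{\lambda_k}$, so $H_0=S$. Following the exact flow does not change the predicted endpoint. Let $r_k$ be the residual on entering stage $k$. After absorbing a scalar into $a$, an update at that stage produces the residual $r_k-H_ka$. Let $\delta_k=H_ka_k$, where $a_k$ is the committed vector.

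Each update multiplies by one more matrix. By induction,

$$\delta_k=H_kQ_k(H_0,\dots,H_k)\,r_0, \tag{3}$$

where $Q_k$ is a real noncommutative polynomial of degree less than $NM$.

Conversely, if $w$ is in the available span, one update puts $H_kw$ in it. Hence, for a polynomial $p$ with $p(0)=1$, a span method can use $\deg p$ updates either to add $p(H_k)w$ to the span or to commit $\delta_k=(I-p(H_k))w$.

The initial error $x^\star-\Sigma^{1/2}x_0$ has law $\mathcal N(0,2\Sigma)$. Write it as $(S^{1/2}\xi,\;KS^{1/2}\xi+V^{1/2}\zeta)$ with $(\xi,\zeta)\sim\mathcal N(0,2I)$. Then $r_0=S^{1/2}\xi+\eta$, and Lemma 4 gives

$$x^\star-\hat x=\Big(S^{1/2}\xi-\sum_k\delta_k,\;\;V^{1/2}\zeta+KS^{1/2}\xi-\sum_k(I+\lambda_kV)^{-1}K\delta_k\Big). \tag{4}$$

Both of our algorithms are linear in $r_0$ and satisfy $\|\delta_k\|\le C\|r_0\|$. The terms in $\eta$ and $\zeta$ therefore contribute at most $C\tau$ to $(\mathbb E\varepsilon^2)^{1/2}$. In the rest of this appendix we set them to zero and bound (4) by a multiple of $\|\xi\|$. A method that does nothing has $(\mathbb E\varepsilon^2)^{1/2}\le C$.

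Put $\Gamma=2+\Lambda^2$ and $\hat H_0=S$. For $k\ge1$, put

$$\hat H_k=\lambda_kH_k=(\sigma_k^2S^{-1}+R_{\lambda_k})^{-1}.$$

Since $I\preceq R_\lambda\preceq(\Gamma-1)I$, every $\hat H_k$ has spectrum in $(0,1]$. We use the Fejér polynomial

$$p_n(h)=\prod_{i=1}^{n-1}\Big(1-\frac h{\sin^2(i\pi/n)}\Big),\qquad p_n(\sin^2\vartheta)=\frac{\sin^2n\vartheta}{n^2\sin^2\vartheta}.$$

On $[0,1]$ it satisfies

$$0\le p_n(h)\le1,\qquad h\,p_n(h)\le n^{-2},\qquad h^{1/2}p_n(h)\le n^{-1}. \tag{5}$$

### A.2 Proof of Theorem 1(a)

Let $n=\min(M,\lfloor\tau^{-1/(2N-1)}\rfloor)$, so that $n^{-(2N-1)}\le C(\tau+M^{-(2N-1)})$. If $n=1$, do nothing. Otherwise take $\sigma_k=n^{-2k}$ for $k\ge1$, and set

$$r_{k+1}=p_n(\hat H_k)r_k.$$

Each linear factor of $p_n$ is one gradient step on (2) with $\mu=0$.

We claim that for $1\le k\le N$, with $b_k=(2\Gamma)^{k-1}\|\xi\|$,

$$\|r_k\|\le b_k\,n^{1-2k},\qquad\|S^{-1/2}r_k\|\le b_k. \tag{6}$$

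For $k=1$ this follows from (5). Assume (6) for some $k<N$, and drop the index $k$. Split $r=r_-+r_+$ along the spectral subspaces of $S$ with eigenvalues at most $\sigma^2$ and above $\sigma^2$. Then $\|r_-\|\le\sigma b$ and $\|r_+\|\le n\sigma b$. Consequently,

$$\|\hat H^{-1/2}r_-\|^2=\sigma^2\|S^{-1/2}r_-\|^2+r_-^\top Rr_-\le\Gamma\sigma^2b^2,$$

$$\|\hat H^{-1}r_+\|\le\Gamma\|r_+\|\le\Gamma n\sigma b .$$

Applying (5) to each part gives

$$\|p_n(\hat H)r_\pm\|\le\Gamma\sigma b/n,\qquad\|\hat H^{-1/2}p_n(\hat H)r_\pm\|\le\Gamma\sigma b .$$

Since $\sigma\|S^{-1/2}w\|\le\|\hat H^{-1/2}w\|$ for every $w$, this proves (6) for $k+1$.

The observed part of (4) is $r_N$. The hidden part is

$$Kr_N+\sum_{k=1}^{N-1}\lambda_kV(I+\lambda_kV)^{-1}K\delta_k .$$

Because $\|\delta_k\|\le\|r_k\|$, the $k$-th summand has norm at most

$$\Lambda\,n^{4k}\tau^2\,b_k\,n^{1-2k}\le C\tau^2n^{2N-1}\|\xi\|\le C\tau\|\xi\| .$$

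Together with (6) for $k=N$, this proves the theorem. ∎

### A.3 Proof of Theorem 2(a)

For a shift-invariant problem, every $H_\lambda$ commutes with the unit shift of the observed signal. These matrices are therefore circulant and commute with one another.

Let $g=\tau^{-1/3^{N-1}}$. If $g<2$, then $\tau\ge c$ and we do nothing. Otherwise use the stated schedule, for which

$$\bar\sigma_k=\tau g^{3^{N-1-k}}\qquad(0\le k\le N-1).$$

**The filter.** For real $n\ge1$, let $p$ be the $\lceil\log_4(1/\tau)\rceil$-th power of $p_{\lceil2\sqrt\Gamma\,n\rceil}$. Its degree is at most $CnL$. By (5), $0\le p\le1$ on $[0,1]$, and $p\le\tau$ on $[1/(\Gamma n^2),1]$. Choose $n=M/(CL)\ge1$, with $C$ large enough that $2\deg p\le M$.

Put $P_k=p(\hat H_k)$. On a joint eigenvector where $S=s^2$ and $s\ge\bar\sigma_k/n$, the eigenvalue of $\hat H_k$ is at least $1/(\Gamma n^2)$. Hence

$$\|P_kS^{1/2}\|\le\bar\sigma_k/n+\tau . \tag{7}$$

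**The weights.** For $0\le k\le j\le N-1$, define

$$w_{kj}=\prod_{\substack{k\le i\le N-1\\ i\ne j}}\frac{\lambda_i}{\lambda_i-\lambda_j},\qquad\phi_k(v)=\prod_{j=k}^{N-1}\frac{\lambda_jv}{1+\lambda_jv}.$$

Partial fractions give

$$\sum_{j\ge k}\frac{w_{kj}}{1+\lambda_jv}=1-\phi_k(v). \tag{8}$$

For $k=0$, this reads $w_{00}=1$, $w_{0j}=0$ for $j>0$, and $\phi_0=0$.

Consecutive positive $\lambda_j$ differ by a factor of at least $2$, so $|w_{kj}|\le2^N$. For $1\le k<j$, keeping the factor with $i=j-1$ gives the stronger bound

$$|w_{kj}|\le2^N\frac{\lambda_{j-1}}{\lambda_j}=2^N\Big(\frac{\tau}{\sigma_j}\Big)^4\le2^N\frac\tau{\sigma_j}. \tag{9}$$

For $k\ge1$ we also have

$$\|\phi_k(V)\|\le\prod_{j\ge k}\frac{\tau^2}{\sigma_j^2}=g^{1-3^{N-k}}=\frac{\tau g}{\bar\sigma_{k-1}}\le1. \tag{10}$$

**The method.** Let $z_0=r_0$, $z_{k+1}=P_kz_k$ and $\rho_k=z_k-z_{k+1}$. Stage $j$ computes $z_{j+1}$ and then commits

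$$\delta_j=(I-P_j)\Big(w_{jj}z_j+\sum_{k<j}w_{kj}\rho_k\Big)=\sum_{k\le j}w_{kj}\rho_k-\sum_{k<j}w_{kj}P_j\rho_k .$$

This takes at most $2\deg p\le M$ updates. Since $r_0=z_N+\sum_k\rho_k$, identity (8) shows that the hidden part of (4) equals

$$Kz_N+\sum_{k\ge1}\phi_k(V)K\rho_k+\sum_{1\le k<j}w_{kj}(I+\lambda_jV)^{-1}KP_j\rho_k .$$

The observed part is the same expression with $K=I$ and $V=0$.

The $P_k$ and $I-P_k$ are contractions that commute with each other and with $S$. Therefore (7), (10) and (9) give

$$\|z_N\|\le\Big(\frac{\tau g}n+\tau\Big)\|\xi\|,\qquad\|\phi_k(V)\|\,\|\rho_k\|\le\Big(\frac{\tau g}n+\tau\Big)\|\xi\|,$$

$$|w_{kj}|\,\|P_j\rho_k\|\le2^{N+1}\tau\|\xi\| .$$

Substituting $n=M/(CL)$ proves the bound.

For the fresh method, take $g=\tau^{-1/(2^N-1)}$, $\bar\sigma_k=\tau g^{2^{N-k}-1}$ and $\delta_k=(I-P_k)r_k=\rho_k$. The hidden error is

$$Kz_N+\sum_{k\ge1}\lambda_kV(I+\lambda_kV)^{-1}K\rho_k.$$

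Now $\lambda_k\tau^2=\tau g/\bar\sigma_{k-1}\le1$ and $\bar\sigma_{N-1}=\tau g$, so the same estimates apply. ∎

## B THE LOWER BOUNDS

The proof constructs a linear functional of the error that annihilates the stages one at a time, starting from the last. A late stage is removed using the hidden coordinates. An early stage is removed by differentiating in the variance of one observed coordinate.

### B.1 An inequality for rational functions

Let $h=\tau^4$ and

$$\mathcal U=\{\tau^2(1+h)^i:i=0,1,\dots\}\cap(0,1].$$

Then $h|\mathcal U|\le5L$. We write $\mathbb E_u$ for the uniform average over $\mathcal U$, or over a power of $\mathcal U$.

**Lemma 5.** Let $F(u)=P(u)/\prod_{i=1}^n(1+\theta_iu)$, where $n\ge1$, $P$ is a real polynomial of degree at most $n$, and $0\le\theta_i\le\theta$. Suppose $\theta\ge1$ and $512\,n^2\theta\tau^2\le1$. Then, with an absolute constant $C$:

(a) $F(0)^2\le Cn^2\theta L\;\mathbb E_u[uF(u)^2]$.

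(b) If $F(0)=0$, then $F'(0)^2\le Cn^4\theta^2L\;\mathbb E_u[F(u)^2]$.

*Proof.* We first replace $F$ by a polynomial. Let $\Omega$ be the denominator and $b=1/(4\theta)$. On the circle $|u|=2b$ we have $|1/\Omega|\le2^n$. By Cauchy's estimates, the Taylor polynomial $\Theta$ of $1/\Omega$ of degree $2n$ satisfies $|\Theta-1/\Omega|\le2^{-n}$ on $[0,b]$. On that interval $\Omega\le(5/4)^n$, so $|\Omega\Theta|\le2$.

Thus $Y(x)=(P\Theta)(bx)$ has degree at most $3n$, with $Y(0)=F(0)$ and $|Y(x)|\le2|F(bx)|$ on $[0,1]$.

Let $D=3n+1\le4n$ and $\mathcal I=\int_0^1Y^2$. Expanding in Legendre polynomials gives $\|Y\|_\infty^2\le D^2\mathcal I$ on $[0,1]$. Markov's inequality, $\|Y'\|_\infty\le2(\deg Y)^2\|Y\|_\infty$, then gives $\|(Y^2)'\|_\infty\le4D^4\mathcal I$.

Let $x_*=1/(8D^2)$, and let $x_i$ be the points of $\mathcal U/b$ in $[x_*,1]$. The hypothesis gives $\tau^2/b\le x_*$, so the intervals $[x_i,(1+h)x_i]$ cover $[2x_*,1]$. Hence

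$$\mathcal I\le2x_*D^2\,\mathcal I+\sum_ihx_iY(x_i)^2+4D^4h\,\mathcal I .$$

The first and last terms are each at most $\mathcal I/4$. It follows that

$$F(0)^2\le D^2\mathcal I\le Cn^2\theta L\;\mathbb E_u\big[uF(u)^2\,\mathbf 1\{u\ge1/(512n^2\theta)\}\big].$$

This implies (a). Applying it to $F(u)/u$ gives (b). ∎

### B.2 The hard problems

Let $v_i=i\tau^2/N$ for $0\le i\le N$. For $0\le\ell\le N-1$, let $T_\ell$ be the tridiagonal matrix indexed by $0,\dots,\ell$ with diagonal entries $2/3$ and off-diagonal entries $1/6$. Then $\frac13I\preceq T_\ell\preceq I$.

For $u\in\mathcal U^{\ell+1}$, the *block* $(\ell,u)$ has $\ell+1$ observed coordinates and $N$ groups of $\ell+1$ hidden coordinates, with

$$S=\operatorname{diag}(u_0,\dots,u_\ell),\qquad K=\frac1{\sqrt N}\begin{pmatrix}T_\ell^{1/2}\\ \vdots\\ T_\ell^{1/2}\end{pmatrix},\qquad V=\operatorname{diag}(v_1I,\dots,v_NI).$$

It belongs to $\mathcal P(\tau,1)$. Its covariance is $U\operatorname{diag}(S,V)U^\top$ with $U=\left(\begin{smallmatrix}I&0\\K&I\end{smallmatrix}\right)$. Since $\|U^{\pm1}\|\le2$, its spectrum lies in $[\tau^2/(4N),4]$.

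On this block,

$$H_\lambda^{-1}=S^{-1}+\lambda I+\nu(\lambda)T_\ell,\qquad\nu(\lambda)=\frac1N\sum_{i=1}^N\frac{\lambda}{1+\lambda v_i}. \tag{11}$$

We have $\nu(0)=0$ and $\nu(\lambda)\le\lambda$. If $\lambda\tau^2\le1$, then also $\nu(\lambda)\ge\lambda/2$.

**The two problems.** For Theorem 1(b), take the direct sum of $n_0|\mathcal U|^{N-1-\ell}$ copies of every block $(\ell,u)$. Each value of $\ell$ then accounts for a fraction $1/N$ of the blocks.

For Theorem 2(b), take $n_0$ copies of every block with $\ell=0$, where $n_0$ is even. Every eigenvalue of $S$ then has even multiplicity, so $S$ is orthogonally similar to a real circulant matrix. (Assign equal eigenvalues to each frequency pair $\{j,m-j\}$ and to the pair $\{0,m/2\}$.) Apply this change of basis to the observed signal and to each hidden group, and interleave the $N+1$ signals. The result is shift-invariant with $q=N+1$. The change of basis preserves span methods and their errors, so we work in the block basis.

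**The event.** For each block type, form the empirical second-moment matrix of $(\xi,\zeta)$ over its copies. Its expectation is $2I$. By the law of large numbers, we can fix $n_0$ so that all these matrices are $\succeq I$ with probability at least $0.99$. From now on we assume this event, and the argument is deterministic.

Fix $M$, a schedule and a run of a span method. The polynomials $Q_k$ in (3) are the same on every block. By (4), the error on each copy of $(\ell,u)$ is one fixed matrix applied to that copy's $(\xi,\zeta)$. On our event, the mean squared error over the copies is at least the squared Frobenius norm of this matrix. The columns belonging to $\zeta$ have total squared norm $\operatorname{tr}V\ge\tau^2$, so

$$\varepsilon\ge c\tau . \tag{12}$$

We next use the column belonging to $\xi_0$. Let $e_0,\dots,e_\ell$ be the observed coordinate vectors, and set

$$\delta_j^\ell(u)=H_jQ_j(H_0,\dots,H_j)e_0$$

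on the block $(\ell,u)$. For a function $f$ on $[0,\infty)$, define

$$F_\ell[f](u)=e_\ell^\top\Big(f(0)e_0-\sum_jf(\lambda_j)\delta_j^\ell(u)\Big),\qquad|f|_\ell=\big(\mathbb E_u\,u_0F_\ell[f](u)^2\big)^{1/2}.$$

Each $|\cdot|_\ell$ is a seminorm. Read off the observed part and the $N$ hidden groups in (4), and use $T_\ell\succeq I/3$. For every $\ell$ present in the problem, this gives

$$\Big|\frac1{1+\lambda v_i}\Big|_\ell\le C\varepsilon\qquad(0\le i\le N), \tag{13}$$

where $\lambda$ denotes the variable.

### B.3 Removing a stage

**Lemma 6 (Using hidden coordinates).** For $0\le k\le N-1$, there is a function $f_k$ with $f_k(0)=1$ and $f_k(\lambda_j)=0$ for all $j>k$, such that for every $\ell$ present,

$$|f_k|_\ell\le C\varepsilon\prod_{j>k}\Big(1+\frac{\sigma_j^2}{\tau^2}\Big).$$

*Proof.* Let $p=N-1-k$. Partial fractions give

$$f_k(\lambda):=\frac{\prod_{j>k}(1-\lambda/\lambda_j)}{\prod_{i=1}^p(1+\lambda v_i)}=\sum_{i=0}^p\frac{c_i}{1+\lambda v_i},\qquad c_i=\frac{\prod_{j>k}(v_i+\sigma_j^2)}{\prod_{0\le i'\le p,\ i'\ne i}(v_i-v_{i'})}.$$

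The $v_i$ lie in $[0,\tau^2]$ and are $\tau^2/N$ apart. Hence $|c_i|\le N^p\prod_{j>k}(1+\sigma_j^2/\tau^2)$. Now apply (13). ∎

Put $n=N^2M$, and call stage $k$ *early* if $\bar\sigma_k\ge32n\tau$.

**Lemma 7 (Using observed coordinates).** Suppose that stage $k$ is early and that $f(\lambda_j)=0$ for all $j>k$. Then

$$|f(0)|\le CM\sqrt L\,\bar\sigma_k^{-1}|f|_0, \tag{14}$$

$$|\nu f|_{\ell-1}\le CM^2\sqrt L\,\bar\sigma_k^{-2}|f|_\ell\qquad(1\le\ell\le N-1). \tag{15}$$

*Proof.* Fix $u_0,\dots,u_{\ell-1}$ and regard $u_\ell\ge0$ as the variable. For $\ell\ge1$, let $H_j'$ be the matrix $H_j$ of the block $(\ell-1,(u_0,\dots,u_{\ell-1}))$. Block inversion of (11) gives

$$H_j=\begin{pmatrix}H_j'&0\\0&0\end{pmatrix}+\frac{u_\ell}{1+\theta_ju_\ell}\,\omega_j\omega_j^\top,\qquad\omega_j=\begin{pmatrix}-\frac16\nu(\lambda_j)H_j'e_{\ell-1}\\1\end{pmatrix}. \tag{16}$$

Here

$$\theta_j=\lambda_j+\tfrac23\nu(\lambda_j)-\tfrac1{36}\nu(\lambda_j)^2\,e_{\ell-1}^\top H_j'e_{\ell-1}.$$

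This is a Schur complement of the positive semidefinite matrix obtained by deleting the term $1/u_\ell$ from (11). Thus $0\le\theta_j\le2\lambda_j$. For $\ell=0$ we have $H_j=u_0/(1+\theta_ju_0)$ with $\theta_j=\lambda_j+\frac23\nu(\lambda_j)$, which obeys the same bounds.

By the assumption on $f$, the function $F_\ell[f]$ involves only products of at most $NM$ factors from $H_0,\dots,H_k$. It is therefore a polynomial in $u_\ell$ of degree at most $(k+1)NM\le n$, divided by $\prod_{j\le k}(1+\theta_ju_\ell)^{NM}$. Because stage $k$ is early, Lemma 5 applies with $\theta=2\bar\sigma_k^{-2}$.

For $\ell=0$, all $H_j$ vanish at $u_0=0$. So $F_0[f](0)=f(0)$, and Lemma 5(a) gives (14).

For $\ell\ge1$, evaluate (16) at $u_\ell=0$. There,

$$Q_j(H_0,\dots,H_j)e_0=\big(Q_j(H_0',\dots,H_j')e_0,\;0\big).$$

The last row of $H_j$ is $u_\ell(1+\theta_ju_\ell)^{-1}\omega_j^\top$. Hence $e_\ell^\top\delta_j^\ell$ vanishes at $u_\ell=0$, and its derivative there is

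$$-\tfrac16\,\nu(\lambda_j)\,e_{\ell-1}^\top\delta_j^{\ell-1}.$$

Since $e_\ell^\top e_0=0$ and $\nu(0)=0$, we obtain

$$F_\ell[f]\big|_{u_\ell=0}=0,\qquad\partial_{u_\ell}F_\ell[f]\big|_{u_\ell=0}=-\tfrac16F_{\ell-1}[\nu f].$$

Apply Lemma 5(b), multiply by $u_0$, and average over $u_0,\dots,u_{\ell-1}$. This gives (15). ∎

### B.4 Proof of Theorem 1(b)

If stage $0$ is not early, then $1/M\le C\tau$ and (12) suffices. Otherwise let $k_1$ be the last early stage. Let $k_0\le k_1$ be the last stage with $\bar\sigma_{k_0}=1$.

For $j>k_1$ we have $\sigma_j<32n\tau$. By Lemma 6, the function $g_{k_1}:=f_{k_1}$ satisfies

$$\max_{\ell\le k_1}|g_{k_1}|_\ell\le C\varepsilon\,M^{2(N-1-k_1)}.$$

For $k=k_1,k_1-1,\dots,k_0+1$, define

$$g_{k-1}=\Big(1-\frac{\nu}{\nu(\lambda_k)}\Big)g_k .$$

Then $g_k(0)=1$, and $g_k(\lambda_j)=0$ for all $j>k$.

For $k_0<k\le k_1$, we have $\bar\sigma_k^{-2}=\lambda_k\le2\nu(\lambda_k)$. The scale $\lambda_k$ therefore cancels when we apply (15):

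$$|g_{k-1}|_{\ell-1}\le|g_k|_{\ell-1}+CM^2\sqrt L\,|g_k|_\ell .$$

This cancellation makes the bound independent of the schedule. Taking maxima,

$$\max_{\ell\le k-1}|g_{k-1}|_\ell\le CM^2\sqrt L\,\max_{\ell\le k}|g_k|_\ell .$$

Finally, (14) applied to $g_{k_0}$ gives

$$1\le CM\sqrt L\,\big(M^2\sqrt L\big)^{k_1-k_0}M^{2(N-1-k_1)}\,\varepsilon\le CL^{N/2}M^{2N-1}\varepsilon .$$

Together with (12), this proves the theorem. ∎

### B.5 Proofs of Theorem 2(b) and Corollary 3

On either problem, every stage $k$ satisfies

$$\bar\sigma_k\le CM\sqrt L\;\varepsilon\prod_{j>k}\Big(1+\frac{\sigma_j^2}{\tau^2}\Big). \tag{17}$$

For an early stage, this is (14) applied to the function $f_k$ of Lemma 6. For any other stage, $\bar\sigma_k<32n\tau\le CM\varepsilon$ by (12).

Taking $k=N-1$ and using $\bar\sigma_{N-1}\ge1-t_{N-1}$ proves Corollary 3.

For Theorem 2(b), let

$$\alpha_k=\max(1,\bar\sigma_k/\tau),\qquad G=CM\sqrt L\,\varepsilon/\tau .$$

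By (12), we may choose $C$ so that $G\ge1$. Let $k_0$ again be the last stage with $\bar\sigma_{k_0}=1$. For $j>k_0$ we have $1+\sigma_j^2/\tau^2\le2\alpha_j^2$. After enlarging $C$, inequality (17) gives

$$\alpha_k\le G\prod_{j>k}\alpha_j^2\qquad(k_0\le k\le N-1).$$

Since $1+2\sum_{j>k}3^{N-1-j}=3^{N-1-k}$, downward induction yields $\alpha_k\le G^{3^{N-1-k}}$. But $\alpha_{k_0}=1/\tau$, so $G\ge\tau^{-1/3^{N-1}}$. That is,

$$\varepsilon\ge\frac{c\,\tau^{1-1/3^{N-1}}}{M\sqrt L}.$$

Together with (12), this proves the theorem. ∎
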